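# Momentum and Restarts Make Iterative Regularization with the $k$-support Norm Exactly Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

IRKSN is an accelerated dual method for sparse recovery with the $k$-support norm. It is evaluated on support recovery, but its theory bounds only the Euclidean error. We ask whether its estimates ever have exactly the right support. We prove that they do, after finitely many iterations, if the method is restarted at sufficiently long intervals. The only condition on the problem is that some strict dual certificate exists. This is weaker than the original condition for IRKSN, and necessary up to an endpoint. The known model consistency theorem for accelerated dual methods instead assumes that the algorithm's own limit is nondegenerate. Both ingredients matter: false variables can persist without momentum, and can recur forever without restarts. The result extends to small noise for generic parameters, and to all polyhedral regularizers. It also shows that Nesterov's method with restarts solves strictly feasible linear inequalities in finitely many steps.

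## Introduction

In sparse recovery, one estimates a vector $w^*\in\mathbb R^d$ with $k<d$ nonzero entries from
$$y^\delta=Xw^*+\epsilon,\qquad \|\epsilon\|\le\delta,\qquad X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}.$$
De Vazelhes et al. (2024) proposed IRKSN for this task and bounded its error $\|\hat w-w^*\|$. Their experiments also count the nonzero entries of $\hat w$ and score its support. The error bound controls neither quantity, since an estimate can converge to $w^*$ while keeping small false entries forever.

This raises a question: *does IRKSN become exactly $k$-sparse, and does its momentum contribute anything besides speed?*

The difficulty is that the dual solutions form a polyhedron, and the support is guaranteed to be correct only near its relative interior. A descent method arrives from outside and may stop on the boundary. We show that momentum, released from rest, carries the iterates through that boundary.

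**Contributions.**

1. We prove that restarted IRKSN finds the exact signed support whenever a strict certificate exists. The restart period is explicit, and the number of restarts is logarithmic in the inverse margin.
2. We prove that its dual limit is generically nondegenerate. Under small noise, this gives an interval of stopping times with exact support.
3. We show by examples that neither momentum nor restarts can be dropped in general.
4. We extend the noiseless result to polyhedral regularizers and to linear inequalities.

| Method | Condition | Guarantee |
|---|---|---|
| Penalized estimators (Vaiter et al. 2018) | the least-norm certificate is strict | exact model |
| Linearized Bregman (Osher et al. 2016) | irrepresentable condition | exact signs |
| Dual gradient, plain or accelerated (Gao et al. 2025) | the algorithm's limit is strict | exact model |
| IRKSN (de Vazelhes et al. 2024) | the least-norm certificate is strict | Euclidean error |
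| **Restarted IRKSN (this paper)** | **some certificate is strict** | **exact signs** |

*Table 1: Main structural condition of each guarantee.*

## Preliminaries

**Notations.** Let $S=\operatorname{supp}(w^*)$, let $\bar S$ be its complement, and put $y=Xw^*$ and $w_{\min}=\min_{j\in S}|w_j^*|$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\log^+=\max(\log,0)$. The letter $C$ denotes sufficiently large absolute constants.

**Related works.** For penalized estimators, exact support recovery is governed by the least-norm certificate (Fuchs 2004; Vaiter et al. 2018). Osher et al. (2016) use a stronger condition of this kind for linearized Bregman iterations.

The closest result is that of Gao et al. (2025, Theorem 4.2 and Corollary 4.4). They prove model consistency of the dual methods of Matet et al. (2017) for partly smooth regularizers, assuming that the noiseless dual iterates converge to a nondegenerate point. We remove this assumption for the $k$-support norm and for polyhedral regularizers. At degenerate limits, the general theory identifies only an enlarged support (Fadili et al. 2018).

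Restarts are a standard way to obtain linear convergence under an error bound (Necoara et al. 2019), and we use that argument. Finite termination on polyhedra is known for the reflection method (Motzkin and Schoenberg 1954), for partial inverses (Spingarn 1985), and for Douglas–Rachford splitting (Bauschke et al. 2016). The last two works use a linear functional that is monotone along the iterates, a device we share. Our new step is a quantitative proof that Nesterov's method drives such a functional past zero.

**$k$-support Norm Regularization.** The $k$-support norm (Argyriou et al. 2012) satisfies
$$(\|w\|_k^{sp})^2=\min\Big\{\sum_i w_i^2/\vartheta_i:\ \vartheta\in[0,1]^d,\ \sum_i\vartheta_i\le k\Big\},\tag{1}$$
with $0/0=0$ (McDonald et al. 2016). Its dual norm $\|u\|_{(k)}$ is the Euclidean norm of the $k$ entries of largest magnitude. For $0<\alpha<1$, IRKSN uses
$$R(w)=\tfrac{1-\alpha}2(\|w\|_k^{sp})^2+\tfrac\alpha2\|w\|^2.$$
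With $u'=(u-\alpha w)/(1-\alpha)$, we have $u\in\partial R(w)$ exactly when $\langle u',w\rangle=(\|w\|_k^{sp})^2=\|u'\|_{(k)}^2$. If $\operatorname{supp}(w)=S$, the Cauchy–Schwarz inequality turns this into
$$u\in\partial R(w)\iff u_S=w_S\ \text{ and }\ \|u_{\bar S}\|_\infty\le(1-\alpha)\min_{j\in S}|w_j|.\tag{2}$$

## The Algorithm

Put $w(v)=\nabla R^*(X^\top v)$, which costs one proximal step, and fix $0<\gamma\le\alpha\|X\|^{-2}$. Let
$$\theta_0=1,\qquad\theta_{t+1}=\tfrac12\big(1+\sqrt{1+4\theta_t^2}\big),\qquad\beta_t=(\theta_t-1)/\theta_{t+1}.$$
A *run* of length $T$ from $v_0$ sets $z_{-1}=v_0$ and computes, for $t=0,\dots,T$,
$$z_t=v_t-\gamma\big(Xw(v_t)-y^\delta\big),\qquad v_{t+1}=z_t+\beta_t(z_t-z_{t-1}).$$
This is IRKSN, up to the sign of the dual variable. It is Nesterov's method applied to
$$f(v)=R^*(X^\top v)-\langle y^\delta,v\rangle+\tfrac12\|w^*\|^2.$$

> **Algorithm 1 (Restarted IRKSN).** Start the first run at $0$. Start each later run at the last point $z_T$ of the previous one.

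We call the points $v_t,z_t$ with $t\le T$ *iterates*, and their images under $w(\cdot)$ *estimates*.

## Main Results

### Assumptions

Call $v$ a *certificate* if $X_S^\top v=w_S^*$. Call it *strict* if also $\|X_{\bar S}^\top v\|_\infty<(1-\alpha)w_{\min}$. Let $\rho$ be the minimum of $\|X_{\bar S}^\top v\|_\infty/w_{\min}$ over all certificates.

**Assumption 1.** A strict certificate exists. Equivalently, the margin $\eta=(1-\alpha-\rho)w_{\min}$ is positive.

### Discussion on the Assumptions

**Comparison with the original condition.** Assumption 3 of de Vazelhes et al. says that a certificate exists. The least-norm one is $v_F=(X_S^\top)^\dagger w_S^*$. Their Assumption 4 says that $\rho_F=\|X_{\bar S}^\top v_F\|_\infty/w_{\min}<1$, and their theorem takes $\alpha<(1-\rho_F)w_{\min}/\|w^*\|_\infty$. Since $\rho\le\rho_F$, these conditions imply Assumption 1.

The gap can be large. Every injective design has $\rho=0$, however correlated its columns are. For equal nonzero magnitudes, $\rho<1$ is the certificate condition for basis pursuit (Grasmair et al. 2011). It holds from about $2k\log(d/k)+O(k)$ Gaussian measurements (Chandrasekaran et al. 2012), whereas $\rho_F<1$ needs about $2k\log(d-k)$ (Wainwright 2009).

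**Necessity.** Suppose a sequence of vectors $w(v)$ with support $S$ converges to $w^*$. By (2), the distance from $v$ to the set of certificates tends to zero, and $\rho\le1-\alpha$. So Assumption 1 is necessary, up to the endpoint, for any dual method.

### Exact Support Recovery

Let $\varsigma$ be the smallest nonzero singular value among all column submatrices of $X$. Put
$$L=\frac1{\varsigma\sqrt\gamma},\qquad T_0=C(k+\sqrt d)\,L^2\log(dL).$$

**Theorem 2 (Exact Support).** *Let Assumption 1 hold, let $\delta=0$, and let every run have length at least $T_0$. Then the estimates converge to $w^*$. Moreover, there is $N_0$, depending only on $(X,\alpha,\gamma)$, such that after*
$$N_0+\log_2\big(\|w^*\|_\infty/\eta\big)$$
*runs, every estimate $\hat w$ satisfies $\operatorname{sgn}(\hat w)=\operatorname{sgn}(w^*)$.*

**Theorem 3 (Early Stopping).** *Let Assumption 1 hold, and suppose $|x_\ell^\top v_F|\ne(1-\alpha)w_{\min}$ for all $\ell\in\bar S$. For every $\gamma$ outside a countable set and every constant run length $T\ge T_0$:*

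1. *The noiseless iterates converge to a strict certificate.*
2. *There are $N_1$ and $c_1>0$ such that, for any noise of norm at most $\delta$, all estimates of run $N$ have the signs of $w^*$ whenever $N_1\le N\le c_1/\delta$.*

The extra hypothesis of Theorem 3 excludes at most $d-k$ values of $\alpha$. The same argument has two consequences beyond the $k$-support norm.

**Corollary 4 (Polyhedral Regularizers).** *Replace $R$ by $J+\frac\alpha2\|\cdot\|^2$, where $J$ is finite, convex and polyhedral. Suppose $X^\top v\in\operatorname{ri}\partial R(w^*)$ for some $v$. If $\delta=0$ and the run lengths tend to infinity, then $\partial J(\hat w)=\partial J(w^*)$ for all but finitely many estimates.*

For $J=\|\cdot\|_1$, this is exact sign recovery by the accelerated linearized Bregman method (Huang et al. 2013) with restarts. For one-dimensional total variation, it is exact recovery of the jump set.

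**Corollary 5 (Linear Inequalities).** *Let $A$ have $q$ rows and $\|A\|\le1$, and suppose $Av^\circ\le b-\eta\mathbf 1$ for some $v^\circ$ and $\eta>0$. Let $\kappa\ge1$ satisfy $\|\mu\|_1\le\kappa\|A^\top\mu\|$ for all $\mu\ge0$ supported on linearly independent rows. Apply Nesterov's method with unit step to $\frac12\|(Av-b)_+\|^2$ from $v_0$, in runs of length at least $C(\kappa+\log q)$. After*
$$O\big(q\log(2q\kappa)+\log^+(\|v_0-v^\circ\|/\eta)\big)$$
*runs, every iterate satisfies $Av\le b$ exactly.*

*Proof.* All four results are proved in Appendix B. ∎

**Discussion.** The count in Theorem 2 does not depend on how close the dual limit is to being degenerate. The proof works from any starting point, with a different logarithmic term. Run lengths tending to infinity therefore give finite identification without knowledge of $T_0$. The constants are worst-case: $L$ and $N_0$ can be large, and we give no uniform lower bound on $c_1$.

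## Illustrating Examples

**Example 1 (No momentum).** Take $k=2$, $w^*=(1,1,0)$ and
$$x_1=(1,0,0),\qquad x_2=(0,2,0),\qquad x_3=(1,-2,1).$$
Here $\rho_F=0$, so the hypotheses of de Vazelhes et al. hold for every $\alpha<1$. Set $\beta_t=0$, $\delta=0$, $v_0=0$ and $\gamma=\alpha\|X\|^{-2}$. *For every $\alpha$ close enough to $1$, all but finitely many estimates have three nonzero entries.*

**Example 2 (No restarts).** *For every $\alpha\in(0,1)$, there are a noiseless instance satisfying Assumption 1, an admissible $\gamma$ and a starting point for which a single infinite run has $\operatorname{supp}w(z_t)\ne S$ infinitely often.*

In Example 2, the iterates reach the boundary with outward momentum, and infinitely many small rebounds cancel it exactly. A restart prevents this cancellation. Both examples are proved in Appendix E.

## Conclusion

Momentum affects which supports an iterative regularization method recovers. Combined with restarts, it turns the existence of a strict certificate into exact support recovery. The starting point in Example 2 is specially chosen, and we have not determined whether a single run from zero can fail. Regularizers with curved subdifferentials, such as the nuclear norm, also remain open.

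## Appendix A. Notations and Definitions

Replacing $(X,y^\delta,v)$ by $(\sqrt\gamma X,\sqrt\gamma y^\delta,v/\sqrt\gamma)$, we may take $\gamma=1$ and $\|X\|^2\le\alpha$. Near its minimizers, the noiseless dual objective will have the following form.

**Definition A.1.** A *model* is a function
$$F(v)=\tfrac12\|Bv-c\|^2+\max_{\phi\ge0}\big\{\langle\phi,Av-b\rangle-\tfrac12\phi^\top M\phi\big\},$$
where $A$ has rows $a_i$, at most $q$ in number, $M\succeq0$, $M_{ii}\le1$, and
$$\|B^\top\psi+A^\top\phi\|^2\le\|\psi\|^2+\phi^\top M\phi\quad\text{for all real }\psi,\phi.\tag{3}$$
We also require a point $v^\circ$ with $Bv^\circ=c$ and $Av^\circ\le b-\eta\mathbf 1$, where $\eta>0$.

By (3), $\|B\|\le1$ and $\|a_i\|\le1$. Put $P=\{v:Bv=c,\ Av\le b\}$ and $H=B^\top B$, and let $\Pi$ be the orthogonal projector onto $\ker B$. Write $\bar v$ for the projection of $v$ onto $\{Bv=c\}$, and set
$$e=v-\bar v\in\operatorname{range}H,\qquad r=Av-b.$$
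The *slack* of row $i$ is $-r_i$. We use the following parameters.

- $m=\max(1,\operatorname{rank}B)$.
- $\sigma\in(0,\frac12]$ is a lower bound on the nonzero eigenvalues of $H$.
- $\kappa\ge1$ satisfies $\|\mu\|_1\le\kappa\|\Pi A^\top\mu\|$ whenever $\mu\ge0$ and the vectors $\Pi a_i$ with $\mu_i>0$ are linearly independent.
- $U=\{e\in\operatorname{range}H:AH^je=0\text{ for }1\le j\le m\}$ is the unobservable subspace of linear control theory.
- $\Gamma\ge1$ satisfies $\|e\|\le\Gamma\max_{1\le j\le m}\|AH^je\|_\infty$ on $U^\perp\cap\operatorname{range}H$. We require the same for every row submatrix of $A$, with its own $U$. Such a $\Gamma$ exists by equivalence of norms.

Deleting rows of $A$, with the corresponding entries of $b$ and $M$, gives a model for which $q,m,\sigma,\kappa,\Gamma$ remain valid. Finally, let
$$\tau=\big\lceil C\big(\kappa\sigma^{-1/2}+m\sigma^{-1}\log(mq\kappa/\sigma)\big)\big\rceil.$$
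Since $\log\tau\le\sigma\tau/(100m)+\log(100m/\sigma)$, a large $C$ ensures
$$\tau\ge\max\big(2^{10}\kappa\sigma^{-1/2},\,m+1,\,\sigma^{-1}\big),\qquad \tau^{4m+8}\exp(-\sigma\tau/4)\le\frac1{8q\kappa^2}.\tag{4}$$

**Theorem A.2.** *Apply Nesterov's method with unit step to a model, from any $v_0$, in runs of length at least $2\tau$. After*
$$\big\lceil\log_2^+(4\operatorname{dist}(v_0,P)/\eta)\big\rceil+Cq\big(m+\log(q\tau\Gamma)\big)$$
*runs, every iterate satisfies $Av\le b$. More precisely, each row either has slack bounded away from zero at these iterates, or satisfies $a_i^\top v=a_i^\top\bar v=b_i$ at all of them.*

This is proved in Appendix C. Auxiliary lemmas are in Appendix D.

## Appendix B. Proofs of the Main Results

**Proof of Theorem 2.** Write $u=X^\top v$, and take
$$B=X_S^\top,\qquad c=w_S^*,\qquad\sigma=1/(2L^2),\qquad\kappa=\sqrt d\,L.$$
Every row used below has $\Pi a_i=\pm\Pi x_\ell$ for some $\ell\in\bar S$. If such projections are independent, the corresponding columns remain independent after adding a column basis of $X_S$. Hence $\|\Pi A^\top\mu\|\ge\|\mu\|/L$, and this $\kappa$ is valid.

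*Step 1: approaching the dual solutions.* Let $P_0$ be the set of certificates with $\|u_{\bar S}\|_\infty\le(1-\alpha)w_{\min}$. By (2), $w(v)=w^*$ and $f(v)=0$ on $P_0$.

For arbitrary $v$, fix $j\in S$, $\ell\in\bar S$ and $s\ge0$. Let $w$ equal $u$ on $S$, equal $\pm s$ at $\ell$ with the sign of $u_\ell$, and vanish elsewhere. Sharing one unit of $\vartheta$ between $j$ and $\ell$ in (1) gives
$$R(w)\le\tfrac12\|u_S\|^2+(1-\alpha)s|u_j|+\tfrac12s^2.$$
Insert this in $R^*(u)\ge\langle u,w\rangle-R(w)$ and optimize over $s,j,\ell$:
$$2f(v)\ge\|u_S-w_S^*\|^2+\Big(\|u_{\bar S}\|_\infty-(1-\alpha)\min_{j\in S}|u_j|\Big)_+^2.$$
In particular $\|u_{\bar S}\|_\infty-(1-\alpha)w_{\min}\le\sqrt2\sqrt{2f(v)}$. The first inequality of Lemma D.1(iii), with rows $\pm x_\ell$, now gives
$$\operatorname{dist}(v,P_0)\le3\kappa\sigma^{-1/2}\sqrt{2f(v)}.$$
By Lemma D.2, each run halves this distance.

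Projecting a point of $P_0$ onto $\operatorname{range}X$ shows that $\operatorname{dist}(0,P_0)\le L\sqrt d\,\|w^*\|_\infty$. So after $\lceil\log_2(4L\sqrt d\,\|w^*\|_\infty/(\alpha\eta))\rceil$ runs, all iterates lie in the ball of radius $\alpha\eta/4$ about some $v^\sharp\in P_0$. They converge to a point of $P_0$, and the estimates converge to $w^*$.

*Step 2: the local model.* Flip column signs so that $w_S^*>0$ and $X_{\bar S}^\top v^\sharp\ge0$. Index rows by $(\ell,j)\in\bar S\times S$, and set
$$a_{\ell j}=x_\ell-(1-\alpha)x_j,\qquad b=0,\qquad\phi^\top M\phi=\alpha\sum_\ell w_\ell^2+\alpha(1-\alpha)\sum_j\pi_j^2,\tag{5}$$
where $w_\ell=\sum_j\phi_{\ell j}$ and $\pi_j=\sum_\ell\phi_{\ell j}$. Then $M_{ii}=\alpha(2-\alpha)\le1$. With $w_j=\psi_j-(1-\alpha)\pi_j$, we have
$$B^\top\psi+A^\top\phi=Xw,\qquad\|\psi\|^2+\phi^\top M\phi=\alpha\|w\|^2+(1-\alpha)\sum_j(w_j+\pi_j)^2.$$
So (3) holds, and Assumption 1 supplies $v^\circ$.

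Lemma B.1 below applies throughout the ball with $\omega=w_{\min}/4$, because the radius is at most $\alpha(1-\alpha)\omega$. The remaining runs are therefore runs for this model. By Theorem A.2, after $Cq(m+\log(q\tau\Gamma))$ more runs all iterates satisfy $Av\le0$. Then $\phi=0$ is a maximizer, and $w(v)$ is positive on $S$ and zero elsewhere. Maximizing the count over the finitely many supports and sign patterns gives $N_0$. ∎

**Lemma B.1.** *Suppose that, for some $\omega>0$ and all $(\ell,j)\in\bar S\times S$,*
$$u_j\ge3\omega,\qquad u_\ell\ge-(1-\alpha)\omega,\qquad a_{\ell j}^\top v\le\alpha\omega.$$
*Let $\phi$ be a maximizer at $v$ for the model (5). Then $w(v)$ has entries $w_j=u_j-(1-\alpha)\pi_j$ and $w_\ell=\sum_j\phi_{\ell j}$, and $\nabla f(v)=\nabla F(v)$.*

*Proof.* Define $w$ by these formulas, and put $u'=(u-\alpha w)/(1-\alpha)$. Then $u'_j=w_j+\pi_j=u_j+\alpha\pi_j\ge3\omega$. Optimality of $\phi$ reads
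$$a_{\ell j}^\top v\le\alpha w_\ell+\alpha(1-\alpha)\pi_j,\quad\text{that is,}\quad u'_\ell\le u'_j,$$
with equality when $\phi_{\ell j}>0$. The equality cases give $w_\ell\le\omega$ and $(1-\alpha)\pi_j\le\omega$, so $w_j>0$.

If $w_\ell>0$, then $u'_\ell=u'_j\ge w_\ell$ for some $j$. Otherwise $u'_\ell\ge-\omega$. Hence $\|u'\|_{(k)}^2=\sum_j(u'_j)^2=\langle u',w\rangle$.

The weights $\vartheta_i=w_i/u'_i$, taken as $0$ when $w_i=0$, lie in $[0,1]$ and sum to $\sum_j(w_j+\pi_j)/u'_j=k$. By (1), $(\|w\|_k^{sp})^2\le\langle u',w\rangle$. Equality therefore holds in the Fenchel–Young inequality, so $u\in\partial R(w)$. Both gradients equal $X(w-w^*)$. ∎

**Proof of Theorem 3.** Return to the original scaling. If the limit $v_\infty$ is not strict, some row of (5) has slack tending to zero. By Theorem A.2, some iterate $v$ then satisfies $|x_\ell^\top\bar v|=(1-\alpha)w_{\min}$ for some $\ell\in\bar S$.

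The function $R$ is piecewise linear-quadratic (Argyriou et al. 2012, Proposition 2.1), hence so is $R^*$ (Rockafellar and Wets 1998, Theorem 11.14). Thus $w(\cdot)$ has finitely many affine pieces. Once $T$ and the finite sequence of visited pieces are fixed, an iterate is a polynomial in $\gamma$ that vanishes at $\gamma=0$. Since $\bar0=v_F$, the polynomials
$$\pm x_\ell^\top\bar v-(1-\alpha)w_{\min}$$
have nonzero constant terms. There are countably many of them, and excluding their roots proves part 1.

By (2), $\operatorname{sgn}w(v)=\operatorname{sgn}w^*$ on a closed ball of some radius $2s>0$ about $v_\infty$. Choose $N_1$ so that the noiseless run $N_1$ starts within $s$ of $v_\infty$. The updates are Lipschitz in $(v,y^\delta)$. So for some $C'$ independent of the noise, noise moves this starting point by at most $C'\delta$, and any noisy run stays within $C'\delta$ of the noiseless run with the same start.

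By Lemma D.2, a noiseless run never moves farther from $v_\infty$ than its start. Run $N\ge N_1$ therefore stays within $s+2NC'\delta$ of $v_\infty$. Take $c_1=s/(2C')$. ∎

**Proof of Corollary 4.** Let $\mathcal G=\partial R(w^*)$, a polytope. For small $h$,
$$R(w^*+h)=R(w^*)+\max_{u\in\mathcal G}\langle u,h\rangle+\tfrac\alpha2\|h\|^2.$$
So near the dual solution set $\{v:X^\top v\in\mathcal G\}$, up to an additive constant in $f$,
$$f(v)=\tfrac1{2\alpha}\operatorname{dist}^2(X^\top v,\mathcal G),\qquad w(v)-w^*=\tfrac1\alpha\big(X^\top v-\operatorname{proj}_{\mathcal G}X^\top v\big).$$
Let $Q$ project onto the orthogonal complement of the directions of $\mathcal G$. Let the rows of $G$ be the unit facet normals of $\mathcal G$ within its affine hull. By quadratic programming duality, this $f$ is a model with
$$B=QX^\top/\sqrt\alpha,\qquad A=GX^\top/\sqrt\alpha,\qquad M=GG^\top.$$

By Lemma D.2, the iterates are bounded and $f$ tends to its minimum along the endpoints of the runs. Some late endpoint is therefore arbitrarily close to a minimizer, and all later iterates stay as close. Theorem A.2 gives $w(v)-w^*\in\operatorname{range}Q$ eventually. A small displacement in this subspace does not change which affine pieces of $J$ are active. ∎

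**Proof of Corollary 5.** Apply Theorem A.2 with $B=0$, $c=0$, $M=I$, $\sigma=\frac12$ and $m=\Gamma=1$. ∎

## Appendix C. Proof of Theorem A.2

Define
$$D(v)=\max\Big(\|r\|_\infty,\ \max_{1\le j\le m}\|AH^je\|_\infty\Big).$$
The key lemma says that one run creates positive weighted slack, of size comparable to $D$, and that later runs never lose it.

**Lemma C.1 (Overshoot).** *Suppose $Ah<0$ for some $h\in\ker B$. There is $\mu>0$ with $\|\mu\|_1\le2$ such that $\xi(v)=\langle\mu,b-A\bar v\rangle$ satisfies, in every run of length $T\ge2\tau$,*
$$\xi(z_T)\ge\xi(v_0)\quad\text{and}\quad\xi(z_T)\ge c_0D(v_1),\qquad c_0^{-1}=2^{m+3}q\kappa^2\tau^4.$$

**Proof of Theorem A.2.** By Lemmas D.1 and D.2, after $\lceil\log_2^+(4\operatorname{dist}(v_0,P)/\eta)\rceil$ runs all iterates lie within $\eta/4$ of some $v^\sharp\in P$. Rows with slack above $\eta/2$ at $v^\sharp$ keep slack above $\eta/4$. By Lemma D.1(ii), deleting them does not change the later iterates. The remaining rows satisfy $A(v^\circ-v^\sharp)<0$, so Lemma C.1 applies to every nonempty subset of them.

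Put $N=\lceil\log_2(24\kappa\Gamma/c_0)\rceil=O(m+\log(q\tau\Gamma))$. It suffices to show that, within $N$ runs, either one more row can be deleted or all remaining rows are tight forever.

On $\operatorname{range}H$, the matrices $H,\dots,H^m$ span all polynomials in $H$, by the Cayley–Hamilton theorem. Hence $U$ is $H$-invariant and $AU=0$. The gradient is $He+A^\top\phi$, where $\phi$ depends only on $r$. Subtracting the $U$-component of $e$ from every iterate therefore gives another sequence of runs, with the same $r$, $\phi$, $\bar v$ and $D$. We may thus assume $e\perp U$.

Let $D=D(v_1)$ for the current run. By Lemma D.1(iii), $\operatorname{dist}(v_1,P)\le3\kappa\Gamma D$.

If $D=0$, then $v_1\in P$ and $r=0$. The iterates never move again, and all remaining rows satisfy the second alternative of the theorem.

Suppose $D>0$, and put $\varepsilon=c_0D/8$. After $N$ runs, Lemma D.2 places the endpoint and all later iterates within $\varepsilon$ of some $v'\in P$. By Lemma C.1, $\xi\ge8\varepsilon$ at that endpoint. Since $\xi$ is $2$-Lipschitz, $\xi(v')\ge6\varepsilon$, so some row has slack at least $3\varepsilon$ at $v'$. This row has slack at least $2\varepsilon$ at every later iterate, and Lemma D.1(ii) lets us delete it. ∎

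**Proof of Lemma C.1.** Attach the subscript $t$ to quantities evaluated at $v_t$. Put $p_t=z_t-z_{t-1}$, $\varpi_0=0$ and $\varpi_t=\theta_{t-1}^2\theta_t$.

Since $\theta_t^2-\theta_t=\theta_{t-1}^2$, we have $\beta_t=\varpi_t/\varpi_{t+1}$. The recursion $p_t=\beta_{t-1}p_{t-1}-\nabla F(v_t)$ therefore gives
$$\varpi_tp_t=-\sum_{s=1}^t\varpi_s\nabla F(v_s).\tag{6}$$
From $(t+2)/2\le\theta_t\le t+1$ we get $\max(1,t^3/8)\le\varpi_t\le2t^3$ for $t\ge1$. Define
$$W=\sum_{t=1}^\tau\varpi_t\in[\tau^4/32,\,2\tau^4],\qquad\Phi=\sum_{t=1}^\tau\varpi_t\|\phi_t\|_1,\qquad Y=\max_{1\le t\le m+1}\|r_t\|_\infty.$$

*Step 1: a monotone functional.* By hypothesis, $0\notin\operatorname{conv}\{\Pi a_i\}$. The least-norm point of this hull lies in a face whose affine hull misses $0$. By Carathéodory's theorem, it is a convex combination $\Pi A^\top\mu^0$ of linearly independent vectors $\Pi a_i$. Its norm is thus at least $1/\kappa$, and minimality gives $A\Pi A^\top\mu^0\ge\kappa^{-2}\mathbf 1$.

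Take $\mu=\mu^0+\mathbf 1/(2q\kappa^2)$. Then $\|\mu\|_1\le2$, and
$$\langle\nabla\xi,-\nabla F(v)\rangle=\langle A\Pi A^\top\mu,\phi\rangle\ge\|\phi\|_1/(2\kappa^2).$$
Hence $\xi(v_t)\le\xi(z_t)$, and $\xi(z_t)$ is nondecreasing by (6). This proves the first claim.

For $\tau<t\le2\tau$, (6) also gives $\xi(z_t)-\xi(z_{t-1})\ge\Phi/(32\kappa^2\tau^3)$. Summing and using (4),
$$\sum_{t=1}^\tau\varpi_t\xi(v_t)\le W\xi(z_\tau)\le W\xi(z_T)-2^{10}\Phi/\sigma.\tag{7}$$

*Step 2: the first residuals control $D$.* We have $z_0=v_1$ and $z_t=(v_{t+1}+\beta_tz_{t-1})/(1+\beta_t)$. So $z_t$ is a convex combination of $v_1,\dots,v_{t+1}$. Also
$$He_t=v_t-z_t-A^\top\phi_t.$$
Let $K_j=\max_{1\le t\le m+1-j}\|AH^je_t\|_\infty$ for $1\le j\le m$. Applying $A$, and then $AH^j$, to this identity gives $K_1\le2Y+\Phi$ and $K_{j+1}\le2K_j+\Phi$. Therefore
$$D(v_1)\le2^m(Y+\Phi).\tag{8}$$

*Step 3: the components $e_t$ average out.* Applying $H^\dagger$ to (6) gives
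$$\sum_{t=1}^\tau\varpi_te_t=-H^\dagger\Big(\varpi_\tau p_\tau+\sum_{t=1}^\tau\varpi_tA^\top\phi_t\Big).$$
Regard the terms $A^\top\phi_s$ as inputs to a linear recursion. By superposition,
$$H^\dagger p_\tau=H^\dagger\Big(V_0(H)e_1-\sum_{s=1}^\tau V_s(H)A^\top\phi_s\Big).$$
Here $V_s(\lambda)$ is the value of $p_\tau$ in the scalar recursion of Lemma D.3. For $s\ge1$ that recursion starts from $(z_s,p_s)=(1,1)$. For $s=0$ it starts from $(z_1,p_1)=(1-\lambda,-\lambda)$. Each $V_s$ is a polynomial of degree at most $\tau$, and Lemma D.3 gives
$$|V_s(\lambda)|\le\min\big(1,\,2\exp(-\sigma(\tau-s)/2)\big)\quad\text{on }[\sigma,1].$$
Thus $\varpi_\tau|V_s|\le128\varpi_s$ for $s\ge1$: use the first bound for $s\ge\tau/2$, and the second with (4) otherwise. Consequently,
$$\Big\|A\sum_{t=1}^\tau\varpi_te_t\Big\|_\infty\le129\,\Phi/\sigma+\varpi_\tau\|A\chi(H)He_1\|_\infty,\qquad\chi(\lambda)=V_0(\lambda)/\lambda^2.$$

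We bound the last term by interpolation, in the manner of Turán's power sum method, so that eigenvalue gaps do not enter. The term vanishes if $H=0$. Otherwise, let $\lambda_1,\lambda_2,\dots$ be the distinct nonzero eigenvalues, at most $m$ in number. On $\operatorname{range}H$, Newton's interpolation formula reads
$$\chi(H)=\sum_{i\ge0}\chi[\lambda_1,\dots,\lambda_{i+1}]\prod_{l\le i}(H-\lambda_lI).$$
Expanding the product gives $\|A\prod_{l\le i}(H-\lambda_lI)He_1\|_\infty\le2^iD(v_1)$.

Markov's inequality for polynomials on $[\sigma,1]$ gives $\sup|V_0^{(l)}|\le(4\tau^2)^l\sup|V_0|$. By Leibniz's rule and $\max(m,\sigma^{-1})\le\tau$,
$$|\chi[\lambda_1,\dots,\lambda_{i+1}]|\le\sup|\chi^{(i)}|/i!\le\tau^4(4\tau^2)^i\sup|V_0|.$$
Summing over $i<m$,
$$\|A\chi(H)He_1\|_\infty\le2\tau^{3m+4}\exp(-\sigma\tau/2)\,D(v_1).$$
Together with (8) and (4), this yields
$$\Big\|A\sum_{t=1}^\tau\varpi_te_t\Big\|_\infty\le\frac{129\,\Phi}\sigma+\frac{Y+\Phi}{8q\kappa^2}.\tag{9}$$

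*Step 4: conclusion.* By Lemma D.1(ii), $|r_{t,i}|\le2\|\phi_t\|_1-r_{t,i}$. Moreover, $-\langle\mu,r_t\rangle=\xi(v_t)-\langle\mu,Ae_t\rangle$. So (7) and (9) give
$$\frac Y{2q\kappa^2}\le\sum_{t=1}^\tau\varpi_t\langle\mu,|r_t|\rangle\le W\xi(z_T)+\Big(4+\frac{258-1024}\sigma\Big)\Phi+\frac{Y+\Phi}{4q\kappa^2}.$$
Hence $W\xi(z_T)\ge(Y+\Phi)/(4q\kappa^2)$. Now use (8) and $W\le2\tau^4$. ∎

## Appendix D. Useful Results

**Lemma D.1.** *For a model, the maximum over $\phi$ is attained, and the following hold for any maximizer.*

*(i) $F$ is convex, with minimum $0$ attained exactly on $P$. Its gradient is $He+A^\top\phi$ and is $1$-Lipschitz.*

*(ii) $r_i\le\|\phi\|_1$. If $-r_i>\operatorname{dist}(v,P)$, then $\phi_i=0$, so deleting row $i$ leaves $\nabla F(v)$ unchanged.*

*(iii) $\operatorname{dist}(v,P)\le2\kappa\|e\|+\kappa\|r_+\|_\infty\le3\kappa\sigma^{-1/2}\sqrt{2F(v)}$. The first inequality uses only $\|a_i\|\le1$ and the definition of $\kappa$.*

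*Proof.* Write $|\phi|_M^2=\phi^\top M\phi$. By (3), the maximized expression is at most $|\phi|_M\|v-v^\circ\|-\eta\|\phi\|_1-\frac12|\phi|_M^2$, so the maximum is attained.

(i) Clearly $F$ is convex and vanishes on $P$. Testing multiples of coordinate vectors gives
$$2F(v)\ge\|Bv-c\|^2+\|r_+\|_\infty^2.$$
With $\psi=Bv-c$, the vector $g=B^\top\psi+A^\top\phi$ is a subgradient. For differences between two points, (3) and the optimality conditions give
$$\|\Delta g\|^2\le\|\Delta\psi\|^2+|\Delta\phi|_M^2\le\langle\Delta g,\Delta v\rangle.$$
So $g$ is a $1$-Lipschitz selection of $\partial F$, and hence is the gradient.

(ii) Optimality means $r\le M\phi$, with equality where $\phi_i>0$. Since $|M_{ij}|\le1$, we get $r_i\le\|\phi\|_1$. The maximum equals $\frac12|\phi|_M^2$. So $\phi_i>0$ implies
$$|r_i|\le|\phi|_M\le\sqrt{2F(v)}\le\operatorname{dist}(v,P).$$

(iii) This is Hoffman's (1952) bound. Write $\bar v-\operatorname{proj}_P\bar v=\Pi A^\top\mu$, with $\mu\ge0$ supported on rows that are active at the projection and have independent $\Pi a_i$. Then
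$$\|\Pi A^\top\mu\|^2=\langle\mu,A\bar v-b\rangle\le\kappa\|\Pi A^\top\mu\|\big(\|r_+\|_\infty+\|e\|\big).$$
This gives the first inequality. The second follows from $\|e\|\le\sigma^{-1/2}\|Bv-c\|$ and the lower bound on $F$. ∎

**Lemma D.2.** *Let $F$ be any convex function with $1$-Lipschitz gradient, minimum $0$ and minimizer set $P$. In a run, no iterate is farther than $v_0$ from any given point of $P$, and*
$$\sqrt{2F(z_T)}\le3\operatorname{dist}(v_1,P)/T.$$
*If also $\operatorname{dist}(\cdot,P)\le3\kappa\sigma^{-1/2}\sqrt{2F}$ and $T\ge2\tau$, then*
$$\operatorname{dist}(z_T,P)\le\tfrac12\operatorname{dist}(v_1,P)\le\tfrac12\operatorname{dist}(v_0,P).$$

*Proof.* Fix $v^*\in P$ and put $\zeta_t=z_{t-1}+\theta_t(z_t-z_{t-1})$. The quantity
$$\mathcal E_t=2\theta_t^2F(z_t)+\|\zeta_t-v^*\|^2$$
is nonincreasing, and $\mathcal E_0\le\|v_0-v^*\|^2$ (Beck and Teboulle 2009, Lemma 4.1 and the proof of Theorem 4.4). Every iterate after $v_0$ is a convex combination of the $\zeta_t$, which gives the first claim. Since $\zeta_0=z_0=v_1$, we also have $\mathcal E_0\le2\|v_1-v^*\|^2$. The rest follows from $\theta_T\ge T/2$ and (4). ∎

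**Lemma D.3.** *Let $0<\lambda\le1$, and consider the scalar recursion*
$$z_{t+1}=(1-\lambda)(z_t+\beta_tp_t),\qquad p_{t+1}=z_{t+1}-z_t.$$
*Then $\mathcal Q_t=\lambda z_t^2+(1-\lambda)p_t^2$ satisfies $\mathcal Q_{t+1}\le(1-\lambda)\mathcal Q_t$ and $p_{t+1}^2\le\mathcal Q_t$.*

*Proof.* Expansion gives $\mathcal Q_{t+1}=(1-\lambda)\big(\lambda z_t^2+(1-\lambda)\beta_t^2p_t^2\big)$. For the second claim, apply Jensen's inequality to $p_{t+1}=(1-\lambda)\beta_tp_t-\lambda z_t$. ∎

## Appendix E. Proofs for the Examples

**Example 1.** The matrix $G=X^\top X$ has characteristic polynomial $\lambda^3-11\lambda^2+17\lambda-4$, so its two smallest eigenvalues satisfy $0<\lambda_1<1<\lambda_2$. An eigenvector for $\lambda_1$ is
$$h=\big(-1/(1-\lambda_1),\ 4/(4-\lambda_1),\ 1\big),\qquad\text{and}\qquad\langle h,w^*\rangle<0.$$
Let $\Omega=\{w>0:w_3<w_1+w_2\}$. Choose $\nu>0$ so small that the open set
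$$\mathcal C=\{w^*+sh+h':0<s<\nu,\ h'\perp h,\ \|h'\|<\nu s\}$$
lies in $\Omega$. On $\Omega$, formula (1) gives
$$(\|w\|_2^{sp})^2=\tfrac12(w_1+w_2+w_3)^2+\tfrac12(|w_1-w_2|-w_3)_+^2.$$
Use this expression on all of $\mathbb R^3$ to define a function $\tilde R$ that agrees with $R$ on $\Omega$. Both $\nabla\tilde R$ and its inverse differ from the identity by maps with Lipschitz constant $O(1-\alpha)$.

Suppose the current estimate $w$ lies in $\mathcal C$. The point $w'=(\nabla\tilde R)^{-1}\big(\nabla\tilde R(w)-\gamma G(w-w^*)\big)$ satisfies
$$w'-w^*=(I-\gamma G)(w-w^*)+O\big((1-\alpha)\|w-w^*\|\big).$$
The linear part multiplies $s$ by $1-\gamma\lambda_1\in(0,1)$, and $\|h'\|$ by at most the strictly smaller factor $1-\gamma\lambda_2$. So $w'\in\mathcal C$ when $\alpha$ is close to $1$, and $w'$ is then the next estimate.

At $\alpha=1$ the estimates are $w^*-(I-\gamma G)^tw^*$, which enter $\mathcal C$ at a finite time. By continuity, they also enter it for $\alpha$ close to $1$, and they never leave. ∎

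**Example 2.** Take $k=1$, $\gamma=1$, $\lambda=\alpha/4$, $M_0=\alpha(2-\alpha)$, a small $\varepsilon>0$, and $\nu=\sqrt\varepsilon$. Let $w^*=(\sqrt\lambda,0,0)$, $x_1=(\sqrt\lambda,0)$, and
$$x_2=(1-\alpha)x_1+\sqrt{M_0\varepsilon}\,(1,-1),\qquad x_3=(1-\alpha)x_1+\sqrt{M_0\nu}\,(-2,1).$$
For small $\varepsilon$, we have $\|X\|^2<\alpha$, and $(1,\frac32)$ is a strict certificate. Write $v=(1+a,1+b)$. By Lemma B.1,
$$\nabla f(v)=(\lambda a,0)+\varepsilon(a-b)_+(1,-1)+\nu(b-2a-1)_+(-2,1)\tag{10}$$
whenever $|a|,|b|\le\frac23$ and at most one positive part is nonzero.

*Construction.* Consider sequences $(\varphi_t)_{t\ge2}$ with finite norm $\sup_t\exp(\lambda t/4)|\varphi_t|$, and put $K=\varpi_1^{-1}\sum_{t\ge2}\varpi_t\varphi_t$. Run the recursion from $v_1=z_0$ with $a_1=-1$, replacing the gradient by
$$(\lambda a_1,0)+K(-2,1)\ \text{ at }t=1,\qquad(\lambda a_t,0)+\varphi_t(1,-1)\ \text{ at }t\ge2.$$
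Let $(a_t,b_t)$ and $(a'_t,b'_t)$ be the coordinates of $v_t$ and $z_t$. Choose $b_1$ so that $b'_t\to0$. By (6),
$$b'_t=\sum_{i>t}\varpi_i^{-1}\sum_{s>i}\varpi_s\varphi_s,\qquad b_t=b'_t-\varphi_t\quad(t\ge2).\tag{11}$$
By (11) and Lemma D.3, the sequences $(a_t)$ and $(b_t)$ are bounded affine functions of $\varphi$ in this norm, independent of $\varepsilon$. So $\varphi\mapsto\varepsilon(a-b)_+$ is a contraction for small $\varepsilon$, with a nonnegative fixed point of norm $O(\varepsilon)$.

At $\varphi=0$ we have $|a_2|=1-(1+\beta_1)\lambda$, and Lemma D.3 gives $|a_t|\le(1-\lambda)^{t/2-1}$. At the fixed point, therefore, $\sup_{t\ge2}|a_t|$ stays below a constant less than $1$, while $K$ and all $b_t$ are $O(\varepsilon)$.

Multiply all coordinates and inputs by $s=(2+b_1-K/\nu)^{-1}=\frac12+O(\sqrt\varepsilon)$. The last term of (10) then equals $sK(-2,1)$ at $t=1$ and vanishes afterwards. The middle term vanishes at $t=1$ and equals $s\varphi_t(1,-1)$ afterwards. So the scaled sequence is a run of IRKSN. A starting point with $v_0-\nabla f(v_0)=v_1$ exists because $\nabla f$ is a contraction.

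*False variables recur.* We use the unscaled sequences. Call $t\ge2$ a *record* if $\varphi_t>0$ and $t$ maximizes $\exp(\lambda i/8)\varphi_i$ over $i\ge t$. At a record, (11) gives $b_t,b'_t=O(\varphi_t)$, uniformly in $t$ and $\varepsilon$. Hence, for small $\varepsilon$,
$$a'_t=(1-\lambda)(b_t+\varphi_t/\varepsilon)-\varphi_t>b'_t\ge0.$$
By (2), $w(z_t)$ then does not have support $\{1\}$. Since $\exp(\lambda i/8)\varphi_i\to0$, there are infinitely many records unless $\varphi$ eventually vanishes.

Suppose $\varphi_t=0$ for all $t>t_0$, with $t_0\ge1$ minimal. Then $b_t=0$ and $a_t\le0$ for $t>t_0$. By (6) and exponential decay,
$$\varpi_t(a'_t-a'_{t-1})=\lambda\sum_{i>t}\varpi_ia_i\le0\qquad(t\ge t_0).$$
So $a'_t$ decreases to $0$, while $a'_t=(1-\lambda)a_t\le0$ for $t>t_0$. This forces $a_t=0$ for $t>t_0$, and then $a'_{t_0}=0$. But if $t_0\ge2$, it is a record and $a'_{t_0}>0$. If $t_0=1$, then $a'_1=-(1-\lambda)$. Both cases are contradictions. ∎
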